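# The Number of Local Estimates Needed for Optimal Secure Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar state is to be estimated from $m$ measurements, of which an adversary can replace $l<m/2$. Mo and Sinopoli showed that, for a quasiconvex cost, an optimal estimator is a min–max of $\binom{m}{2l}$ local estimators. We determine, within a factor of two for all $m$ and $l$, how many local estimates have to be computed when the local estimators are given as black boxes. With $N=\binom{m-l}{l}$, we construct a deterministic adaptive rule that attains exactly the optimal worst-case cost using at most $2N-1$ evaluations. Conversely, every randomized rule that uses fewer than $N$ evaluations on average has positive squared error on some model whose optimal error is zero. For fixed $l$, the count thus falls from order $m^{2l}$ to order $m^l$, and we find the leading constant. In the worst case over $l$ it falls from $2^m$ to $((1+\sqrt5)/2)^m$, up to polynomial factors. Counting an evaluation as one step, the optimal cost can also be attained in total time $\mathrm{poly}(m)N^{1+\delta}$ for every fixed $\delta>0$. Finally, we extend the bounds on evaluations, up to a factor $O(m^3)$, to local estimators that use fewer sensors.

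## I. Introduction

An estimator that must tolerate compromised sensors cannot trust any fixed group of them. A common remedy is to compute estimates from many groups and then reconcile the results. For a scalar state, Mo and Sinopoli [1] proved that this architecture is optimal. If $l<m/2$ of the $m$ sensors can be manipulated, the smallest worst-case expected cost is attained by combining $\binom m{2l}$ local estimators, each of which discards $2l$ sensors.

The obstacle, as they point out, is that their formula calls for every one of these local estimates. They avoid it in two cases, namely for symmetric monotone estimators and for $m=2l+1$. We ask how far the number of evaluations can be reduced in general, with no increase in cost. The local estimators are taken as given, and the fusion center learns about them only by evaluating them.

We show that the answer lies between $N=\binom{m-l}{l}$ and $2N-1$. For fixed $l$ and large $m$, this is of the order of the square root of $\binom m{2l}$. For example, with $100$ sensors and $l=3$, fewer than $3\times10^5$ of the $1.2\times 10^9$ local estimates suffice.

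Two changes make this possible, and we prove that both are needed. The groups must be chosen adaptively, and the min–max value must be replaced by another value with the same guarantee. The lower bound $N$ holds even for randomized rules, for permutation-invariant sensors, and for rules that are only required to work with optimal local estimators.

Deciding which estimate to compute next is itself a combinatorial search. We therefore also give a rule whose entire running time is $\mathrm{poly}(m)N^{1+\delta}$, with evaluations at unit cost.

### Related Work

Banks of subset estimators are standard in secure estimation for dynamical systems. The multi-observer of Chong, Wakaiki and Hespanha [2] has $\binom ml+\binom m{2l}$ members, and the same bank appears in recent work [3]. Residual tests [4], partial observers [5] and convex optimization [6] reduce the computation by exploiting a linear measurement model. The problem in [1] is static, but it allows an arbitrary joint distribution and asks for exact optimality.

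The closest algorithmic work concerns matrices. Dallant et al. [7] define a pseudo-saddlepoint as an entry whose value lies between the largest column minimum and the smallest row maximum. Adapting an algorithm of Bienstock et al. [8], they find one in an $n\times n$ matrix by reading $2n-1$ entries. Our admissible values are the analogue of this notion, and Algorithm 1 follows their idea of querying where two extreme candidates meet.

Indexing rows and columns by attack sets, their theorem would give $2\binom ml-1$ evaluations for our problem. The ratio $\binom ml/N$ is at least $e^{l^2/m}$, however, and for $l>m/3$ that bound is worse than evaluating everything. To reach the correct order for all $l$, we use the skew Bollobás inequality of Frankl [9] and Kalai [10].

In differential privacy, Linder et al. [11] and Steinke and Steinke [12] study the evaluation of a black-box statistic on subsets of the data. The latter obtain nearly matching bounds in terms of covering designs. Their guarantees differ from ours, and here the covering number accounts for only one of the two terms in the deterministic lower bound.

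Section II formulates the problem. Section III proves the lower bounds, and Section IV presents the adaptive rule. Section V treats running time. Section VI gives sharper results in special cases, Section VII considers local estimators with fewer sensors, and Section VIII concludes.

## II. Problem Formulation

Let $\mathcal S=\{1,\dots,m\}$ and $1\le l<m/2$. The state $x\in\mathbb R$ and the measurements $y\in\mathbb R^m$ have joint law $\mu$. An attacker who knows $x$, $y$ and the estimator picks a set of $l$ sensors and overwrites their readings. The result is denoted by $y^c$. For a continuous quasiconvex cost $c:\mathbb R\to[0,\infty)$, the worst-case expected cost of an estimator $f$ is

$$\mathcal C(f)=\mathbb E\sup_{y^c}c\big(x-f(y^c)\big),$$

where an upper integral is used if necessary.

Throughout, $I$ and $J$ denote $l$-subsets of $\mathcal S$. Except in Section VII, $K$ denotes a $2l$-subset. We write

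$$k=m-2l,\qquad M=\binom m{2l},\qquad N=\binom{m-l}{l}=\binom{l+k}{k}.$$

Each $I$ is contained in exactly $N$ sets $K$. A family of sets $K$ is a *cover* if every $I$ is contained in one of its members. Let $\Gamma$ be the smallest size of a cover.

A *local estimator* $\varphi_K:\mathbb R^m\to\mathbb R$ is a function that does not depend on the coordinates in $K$. For a family $\varphi=\{\varphi_K\}$, put

$$\mathcal J(\varphi)=\mathbb E\max_K c\big(x-\varphi_K(y)\big).$$

By [1, Theorem 3 and Lemmas 2 and 3], if $\varphi$ minimizes $\mathcal J$, then $\min_f\mathcal C(f)=\mathcal J(\varphi)$, and this minimum is attained by

$$f(y^c)=\min_I\max_{K\supset I}\varphi_K(y^c).\tag{1}$$

We call such a family *optimal*.

**Definition 1:** A *fusion rule* receives $y^c$, queries entries of the *table* $a_K=\varphi_K(y^c)$ one at a time, and returns a number. Each query may depend on earlier answers. The rule has no other access to $\mu$ or $\varphi$. Rules are deterministic unless stated otherwise.

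**Definition 2:** A fusion rule is *lossless* if the resulting estimator satisfies $\mathcal C(f)\le\mathcal J(\varphi)$ for all $\mu$, $c$ and $\varphi$. Let $Q(m,l)$ be the least worst-case number of queries made by a lossless rule.

This is the guarantee proved for (1) in [1, Lemma 3]. In particular, a lossless rule applied to an optimal family is an optimal estimator.

**Definition 3:** Given a table, let

$$H_I=\Big[\min_{K\supset I}a_K,\ \max_{K\supset I}a_K\Big].$$

A number is *admissible* if it belongs to $H_I$ for every $I$.

**Lemma 1:** A rule is lossless if and only if its output is admissible for every $y^c$ and every table. If a lossless rule returns $z$, then the queried sets with $a_K\ge z$ form a cover, and so do the queried sets with $a_K\le z$.

*Proof:* If $I$ is attacked, then $a_K=\varphi_K(y)$ for all $K\supset I$. For admissible $z$, quasiconvexity gives $c(x-z)\le\max_Kc(x-\varphi_K(y))$. Hence a rule with admissible outputs is lossless.

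Conversely, suppose that on input $w$ and table $a$ the rule returns $z\notin H_I$. Let $x_0$ be the midpoint of $H_I$, and let $y$ differ from $w$ exactly on $I$. Take $\mu$ to be the point mass at $(x_0,y)$, and take $c(e)=e^2$. Let $\varphi_K$ equal $a_K$ at vectors that agree with $w$ outside $K$, and $x_0$ at all other vectors. Then

$$\mathcal J(\varphi)=(|H_I|/2)^2<(z-x_0)^2\le\mathcal C(f),$$

where $|H_I|$ is the length of $H_I$. So the rule is not lossless.

Finally, suppose that some $I$ has no queried superset with $a_K\ge z$. Setting all unqueried entries to $z-1$ leaves the output unchanged and makes it inadmissible. The other case is symmetric. ■

## III. Lower Bounds

We first give the limitations of deterministic rules.

**Theorem 1:** Let $1\le l<m/2$.

1. $Q(m,l)\ge N+\Gamma-1$.
2. A lossless rule whose queries do not depend on the answers must query all $M$ entries.
3. A rule that returns the value (1) on every table makes at least $M/\binom{2l}{l}$ queries in the worst case.

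*Proof:* Choose disjoint sets $I_0,J_0$, let $K_0=I_0\cup J_0$, and define

$$a_K=\begin{cases}0&K=K_0,\\ 1&K\supset J_0,\ K\ne K_0,\\ -1&K\not\supset J_0.\end{cases}$$

Then $H_{J_0}\subset[0,1]$ and $H_{I_0}\subset[-1,0]$, so a lossless rule returns $0$.

The nonnegative entries are those of the $N$ supersets of $J_0$. Each such $K$ is the only one among them that contains $K\setminus J_0$. By Lemma 1, all $N$ must be queried. At least $\Gamma$ nonpositive entries must also be queried, and only $K_0$ is counted twice. This proves part 1. Since $K_0$ is arbitrary and must be queried, part 2 follows as well.

For part 3, answer the queries as follows. If $K$ is the last unqueried superset of some $I$, and all other supersets of $I$ were answered $0$, then answer $1$ and mark one such $I$. Otherwise answer $0$. No $I$ ever has all its supersets answered $0$, so filling the unqueried entries with ones makes (1) equal to $1$. When the rule stops, filling them with zeros must give the same value. Hence the sets answered $1$ form a cover.

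It follows that at least $\binom ml/\binom{2l}l$ distinct sets are marked. All $N$ supersets of each marked set were queried, and each $K$ contains at most $\binom{2l}l$ marked sets. The number of queries is therefore at least

$$\binom ml N\Big/\binom{2l}{l}^2=M\Big/\binom{2l}l.\qquad■$$

One might hope to do better by randomizing, by tolerating a constant-factor loss, or by using the optimality of $\varphi$. The next theorem shows that none of these reduces the count below $N$. For a randomized rule, we average over its random choices inside the supremum in $\mathcal C$, so the attacker does not see them.

**Theorem 2:** Let $c(e)=e^2$. Consider a randomized fusion rule that makes at most $q<N$ queries in expectation on every input. For each $\eta\in(0,1)$ there is a finitely supported law $\mu$, invariant under permutations of the sensors and with $x\in\{0,1\}$, such that the optimal cost is zero while the rule, applied to any optimal family, has cost at least

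$$\frac{1-\eta}{4}\Big(1-\frac qN\Big).$$

The constant estimate $1/2$ has cost $1/4$ on such a model. A rule with $q=o(N)$ thus has essentially no better guarantee than one that ignores the data.

The proof requires a way to realize a prescribed table by optimal local estimators. Let $w=(1,\dots,m)$. For a permutation $\pi$, write $y^\pi=(y_{\pi(1)},\dots,y_{\pi(m)})$.

**Lemma 2:** Let $a$ be a table with entries in $\{0,1\}$ such that $a_K=b$ for all $K\supset I^*$. Let $c(e)=e^2$ and $\eta\in(0,1)$. There is a finitely supported, permutation-invariant $\mu$ with $x\in\{0,1\}$ and the following properties.

1. The minimum of $\mathcal J$ is zero, and every optimal family satisfies $\varphi_K(w^\pi)=a_{\pi(K)}$ for all $K$ and $\pi$.
2. For some $y^*$ that differs from $w$ only on $I^*$, each point $(b,(y^*)^\pi)$ has mass $(1-\eta)/m!$.

*Proof:* Obtain $y^*$ from $w$ by replacing the coordinates in $I^*$ with new numbers. Obtain $y(K)$ in the same way by replacing the coordinates in $K$. All the new numbers are chosen distinct and outside $\mathcal S$. Associate the state $b$ with $y^*$ and the state $a_K$ with $y(K)$. Spread mass $1-\eta$ uniformly over the points $(b,(y^*)^\pi)$, and mass $\eta$ uniformly over the points $(a_K,y(K)^\pi)$.

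Two different vectors $y(K)$ and $y(K')$ have fewer than $k$ values in common. The vectors $y^*$ and $y(K)$ have $k$ values in common only if $K\supset I^*$, and then their states agree. We may therefore define a symmetric function $\Phi:\mathbb R^k\to\{0,1\}$ as follows. If the arguments are $k$ distinct entries of one of these vectors, $\Phi$ returns its state. Otherwise $\Phi$ returns $0$.

Applying $\Phi$ to the coordinates outside $K$ gives a family with $\mathcal J=0$. Every optimal family is therefore exact at every atom of $\mu$. Since $w^\pi$ agrees with $y(\pi(K))^\pi$ outside $K$, such a family has $\varphi_K(w^\pi)=a_{\pi(K)}$. ■

*Proof of Theorem 2:* Given a table $a$, draw a uniform permutation $\pi$, run the rule on $w^\pi$, and answer its query $K$ with $a_{\pi(K)}$. Let $Z(a)$ be the output. For the law in Lemma 2, the attacker can turn $(y^*)^\pi$ into $w^\pi$. The cost of the rule is then at least

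$$(1-\eta)\,\mathbb E\big(b-Z(a)\big)^2.\tag{2}$$

Fix $J_0$, and let $a_K=1$ if $K\supset J_0$ and $a_K=0$ otherwise. Among the $N$ supersets of $J_0$, some $K_0$ has its entry read with probability at most $q/N$. Let $a'$ be obtained by changing this entry to $0$. Lemma 2 applies to $a$ with $(I^*,b)=(J_0,1)$, and to $a'$ with $(I^*,b)=(K_0\setminus J_0,0)$.

Use the same randomness in both runs. Unless the entry at $K_0$ is read, their outputs coincide. Since $(1-z)^2+z^2\ge1/2$ for all $z$,

$$\mathbb E\big(1-Z(a)\big)^2+\mathbb E\,Z(a')^2\ge\tfrac12\,(1-q/N).$$

One of the two terms is at least $(1-q/N)/4$, and (2) completes the proof. ■

**Remark 1:** These bounds concern black-box access. A rule that knows more about the local estimators, for instance that they are symmetric and monotone [1, Theorem 5], can be much faster. The function $\Phi$ above is symmetric, so symmetry alone is not enough.

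## IV. An Adaptive Fusion Rule

For the entries queried so far, define

$$u(I)=\max\{a_K: K\supset I,\ K\text{ queried}\},\qquad v(I)=\min\{a_K: K\supset I,\ K\text{ queried}\},$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Let

$$U=\min_Iu(I),\qquad V=\max_Jv(J).$$

As queries are made, $U$ can only increase and $V$ can only decrease.

**Algorithm 1:** While $U<V$, choose $I$ with $u(I)=U$ and $J$ with $v(J)=V$, and query a set $K\supset I\cup J$. Make all choices in a fixed order. Once $V\le U$, return $V$.

**Theorem 3:** For $1\le l<m/2$, Algorithm 1 is lossless and makes at most $2N-1$ queries. If a minimum cover is queried first, the total is at most $\binom ml+\Gamma-1$. Consequently,

$$N+\Gamma-1\ \le\ Q(m,l)\ \le\ \min\Big\{2N-1,\ \binom ml+\Gamma-1\Big\}.\tag{3}$$

We use the following known inequality.

**Lemma 3 (Frankl [9], Kalai [10]):** Let $A_1,\dots,A_n$ be $k$-sets and let $B_1,\dots,B_n$ be $l$-sets. Suppose that $A_t\cap B_t=\emptyset$ for all $t$, and that $A_s\cap B_t\neq\emptyset$ whenever $s<t$. Then $n\le\binom{k+l}{k}$.

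*Proof of Theorem 3:* The argument has three steps.

1) *Correctness.* If the chosen $K$ had been queried before, we would have $V=v(J)\le a_K\le u(I)=U$, contrary to $U<V$. Hence no query is repeated and the algorithm stops. At that point $V$ is finite, and

$$v(I)\le V\le U\le u(I)\quad\text{for every }I.$$

So $V$ is admissible, and Lemma 1 applies.

2) *The bound $2N-1$.* Suppose that the loop runs $T\ge1$ times. Let $I_t,J_t,K_t$ be its choices in iteration $t$, and let $U_t,V_t$ be the values of $U,V$ at the start of that iteration. Choose $\theta\in(U_T,V_T)$ different from all entries of the table. Then

$$U_t<\theta<V_t\quad\text{for all }t\le T.\tag{4}$$

Call an index $t<T$ *high* if $a_{K_t}>\theta$, and *low* otherwise.

Let $s$ be high and let $s<t\le T$. By (4), every superset of $I_t$ queried before iteration $t$ has an entry below $\theta$. Hence $I_t\not\subset K_s$, that is, $(\mathcal S\setminus K_s)\cap I_t\ne\emptyset$. On the other hand, $(\mathcal S\setminus K_t)\cap I_t=\emptyset$.

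Apply Lemma 3 to the pairs $(\mathcal S\setminus K_t,I_t)$, where $t$ runs through the high indices and then $T$. It shows that there are at most $N-1$ high indices. The same argument with $J_t$ in place of $I_t$ shows that there are at most $N-1$ low indices. Thus $T\le2N-1$.

3) *Starting from a cover.* Suppose that a minimum cover is queried before the loop, and that the loop then runs $T\ge1$ times. Keep the notation of step 2.

The sets $I_t$, for $t$ high or $t=T$, are distinct, because $I_s\subset K_s$ and $I_t\not\subset K_s$ for high $s<t$. By (4), every member of the cover that contains one of them has an entry below $\theta$. Likewise, the sets $J_t$, for $t$ low or $t=T$, are distinct, and every member of the cover that contains one of them has an entry above $\theta$.

Every $l$-set lies in a member of the cover, so no set occurs in both lists. The lists have $T+1$ members in total, which gives $T\le\binom ml-1$. The lower bound in (3) is Theorem 1. ■

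**Remark 2:** The output of Algorithm 1 may differ from (1). When $\varphi$ is optimal, the two estimators nevertheless have the same worst-case expected cost.

## V. Running Time

Algorithm 1 keeps a record for every $l$-set. When $l$ is proportional to $m$, the number of records is exponentially larger than $N$. We now remove most of this overhead. An evaluation of a local estimator and a comparison of two values each count as one step.

**Theorem 4:** For every fixed $\delta>0$, there is a deterministic lossless rule that runs in time $\mathrm{poly}(m)\,N^{1+\delta}$ for all $1\le l<m/2$. The polynomial may depend on $\delta$.

By Theorem 1, the exponent of $N$ cannot be taken below $1$ for all $m$ and $l$. The proof combines Algorithm 1 with an iterated median, which resembles the recursive majority used in Byzantine agreement [13].

For $T\subset\mathcal S$ with $|T|=k$, let $g(T)=a_{\mathcal S\setminus T}$. For $|T|<k$, let $g(T)$ be the median of the values $g(T\cup\{i\})$, where $i$ runs over the $2l+1$ smallest indices outside $T$. There are enough indices because $m-|T|\ge2l+1$.

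**Lemma 4:** If $T\cap I=\emptyset$, then $g(T)\in H_I$. In particular, $g(\emptyset)$ is admissible. The value $g(T)$ can be computed in time $\mathrm{poly}(m)\,m^{k-|T|}$. If $k\le m/2$, then $g(\emptyset)$ can be computed in time $\mathrm{poly}(m)\,M$.

*Proof:* The first claim is immediate for $|T|=k$. For smaller $T$, at least $l+1$ of the $2l+1$ indices lie outside $I$. By downward induction, a majority of the values lie in the interval $H_I$, and hence so does their median.

Direct recursion gives the first time bound. Tabulating $g$ on all sets of size at most $k$ gives the second, since there are at most $(k+1)M$ such sets when $k\le m/2$. ■

For the remaining range of parameters, we split the sensors into blocks. Similar decompositions are used for pseudo-saddlepoints [7] and representative families [14].

*Proof of Theorem 4:* Store $u$ and $v$ in balanced search trees. Each query updates $\binom{2l}l$ records, so Algorithm 1 runs in time

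$$\mathrm{poly}(m)\Big[\binom ml+N\binom{2l}l\Big].\tag{5}$$

Choose $\eta\in(0,1/3]$ with $(2\eta)^{-\delta}\ge4$. We distinguish three cases.

1) *$l\le\eta m$.* Here $N\ge((m-l)/l)^l\ge(2\eta)^{-l}$, so $\binom{2l}l\le4^l\le N^\delta$. Since $l\le m/3$, we also have

$$\binom ml\Big/N=\prod_{i=0}^{l-1}\frac{m-i}{m-l-i}\le2^l.$$

Thus (5) has the required size.

2) *$k\le\eta m$.* Here $N\ge((l+k)/k)^k\ge(2\eta)^{-k}$, and

$$M/N=\prod_{i=1}^k\frac{2l+i}{l+i}\le2^k\le N^\delta.$$

Return $g(\emptyset)$ and apply Lemma 4.

3) *$l>\eta m$ and $k>\eta m$.* Here $N\ge2^{\min(l,k)}\ge2^{\eta m}$. Fix an integer $r\ge3/(\delta\eta)$. We may assume that $m$ is large in terms of $\delta$, since Algorithm 1 handles bounded $m$.

*Partitions.* Choose a prime $p$ with $m<p\le2m$. Divide $\mathbb Z_p$ into $r$ parts whose sizes differ by at most one, and let $\lambda_j$ be the fraction of $\mathbb Z_p$ in part $j$. Each pair $(\alpha,\beta)\in\mathbb Z_p^2$ partitions $\mathcal S$ into the blocks

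$$B_j=\{i\in\mathcal S:\ \alpha i+\beta\bmod p\text{ lies in part }j\}.$$

For a uniform pair, the values $\alpha i+\beta$ are uniform and pairwise independent. For any fixed $A\subset\mathcal S$, the count $|A\cap B_j|$ therefore has mean $\lambda_j|A|$ and variance at most $\lambda_jm$. Chebyshev's inequality and a union bound give

$$\Pr\Big(\big||A\cap B_j|-\lambda_j|A|\big|>3\sqrt m\ \text{ for some }j\Big)\le\tfrac19.\tag{6}$$

Call a partition *balanced* if $\big||B_j|-\lambda_jm\big|\le3\sqrt m$ for all $j$. Put

$$l_j=\lceil\lambda_jl+3\sqrt m\rceil,\qquad k_j=|B_j|-2l_j,\qquad d=\sum_jl_j-l.$$

Then $0\le d\le r(3\sqrt m+1)$ and $\sum_jk_j=k-2d$. For a balanced partition and large $m$, we have $k_j\ge\lambda_jk-9\sqrt m-2\ge1$.

*The rule.* For a balanced partition, we define $h_j(T)$ on the sets $T\subset B_1\cup\dots\cup B_j$ that contain $k_i$ elements of $B_i$ for each $i\le j$. Set $h_r(T)=g(T)$. Let $h_{j-1}(T)$ be the output of Algorithm 1, run on the sensor set $B_j$ with attack size $l_j$, for the table

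$$K'\mapsto h_j\big(T\cup(B_j\setminus K')\big),\qquad K'\subset B_j,\quad|K'|=2l_j.$$

Entries are computed only when they are requested. Assign the value $h_0(\emptyset)$ to each balanced partition and $0$ to every other one. Return the median of the $p^2$ assigned values.

*Correctness.* Fix $I$. Apply (6) to $A=\mathcal S$ and to $A=I$. At least $7/9$ of the partitions are balanced and satisfy $|I\cap B_j|\le l_j$ for all $j$. For such a partition, we claim that $h_j(T)\in H_I$ whenever $T\cap I=\emptyset$.

For $j=r$, this is Lemma 4. To pass from $j$ to $j-1$, extend $I\cap B_j$ to an $l_j$-subset $I'$ of $B_j$. For every $K'\supset I'$, the set $T\cup(B_j\setminus K')$ avoids $I$, so the entry at $K'$ lies in $H_I$. The output of Algorithm 1 is admissible for its table, and therefore also lies in $H_I$.

Thus a majority of the assigned values lie in $H_I$, and so does their median. Since $I$ was arbitrary, the rule is lossless.

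*Time.* By Theorem 3, the number of calls at any one level of the recursion is at most

$$2^r\prod_j\binom{l_j+k_j}{l_j}\le2^r\binom{l+d+k}{k}\le2^rm^dN.$$

The first inequality follows from Vandermonde's identity and $\sum_jk_j\le k$. The second holds because each unit increase of $d$ multiplies the binomial coefficient by at most $k+1\le m$.

By (5), a call of Algorithm 1 on $B_j$ takes time $\mathrm{poly}(m)4^{|B_j|}\le2^{2m/r+o(m)}$, excluding its recursive calls. By Lemma 4, a call of $g$ takes time $\mathrm{poly}(m)m^{2d}=2^{o(m)}$. Summing over levels and partitions, the total time for large $m$ is at most

$$N\,2^{2m/r+o(m)}\le N\,2^{\delta\eta m}\le N^{1+\delta}.\qquad■$$

**Remark 3:** The freedom to return any admissible value matters for time as well. Let $m=2l+2$, and regard each $\mathcal S\setminus K$ as a possible edge. Given a graph, put $a_K=0$ on edges and $a_K=1$ on non-edges. Then (1) equals zero exactly when the graph has a clique on $m/2+1$ vertices. This question is NP-hard, as one sees by padding a clique instance with universal and isolated vertices. In contrast, $g(\emptyset)$ is computable in polynomial time in this case.

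## VI. Special Cases

The two sides of (3) agree, exactly or asymptotically, in several regimes.

**Corollary 1:**

1. If $m=2l+1$, then $Q(m,l)=m=2N-1$.
2. If $l=1$, then $\lceil3m/2\rceil-2\le Q(m,1)\le\lceil3m/2\rceil-1$.
3. If $m\to\infty$ and $l=o(\sqrt m)$, then $Q(m,l)=(1+o(1))(N+\Gamma)$. For fixed $l$,
$$Q(m,l)=\left(1+\binom{2l}{l}^{-1}+o(1)\right)\frac{m^l}{l!}.$$
4. Up to factors polynomial in $m$, $\max_lQ(m,l)$ equals $((1+\sqrt5)/2)^m$.

*Proof:* In case 1, $N=\Gamma=l+1$. In case 2, $N=m-1$ and $\Gamma=\lceil m/2\rceil$. In case 3,

$$1\le\binom ml\Big/N\le\Big(1+\frac{l}{m-2l+1}\Big)^l\to1.$$

For fixed $l$, Rödl's theorem [15] states that $\Gamma=(1+o(1))\binom ml/\binom{2l}l$. The first three claims now follow from (3).

For the last claim, $\sum_{0\le l\le m/2}\binom{m-l}l$ is the Fibonacci number $F_{m+1}$. Its largest term is within a factor $m$ of the sum, and $N\le Q(m,l)<2N$. ■

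Table I shows the size of the reduction.

| $m$ | $l$ | Local estimates in (1) | Algorithm 1, at most | Any lossless rule, at least |
|---|---|---|---|---|
| 20 | 2 | 4,845 | 305 | 153 |
| 30 | 7 | 145,422,675 | 490,313 | 245,157 |
| 50 | 3 | 15,890,700 | 32,429 | 16,215 |
| 100 | 3 | 1,192,052,400 | 294,879 | 147,440 |

TABLE I. The values of $M$, $2N-1$ and $N$.

## VII. Local Estimators with Fewer Sensors

A designer may accept less accurate local estimators in exchange for fewer evaluations. Suppose that each one uses only $n$ sensors, where $1\le n\le m-2l$. In this section $K$ ranges over the sets of size $m-n$. The definitions of Section II and the proof of Lemma 1 carry over. A lossless rule still guarantees the cost $\mathcal J(\varphi)$, although this may now exceed the optimal cost.

Let $Q_n$ be the least worst-case number of queries made by a lossless rule, and let

$$N_n=\binom{m-l}{n}\Big/\binom{m-2l}{n}=\binom{m-l}{l}\Big/\binom{m-n-l}{l}.$$

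**Theorem 5:** For $1\le l<m/2$ and $1\le n\le m-2l$, we have $N_n\le Q_n\le9m^3N_n$.

The upper bound rests on finding one query that makes progress whatever its answer.

**Lemma 5:** For any nonempty families $\mathcal P,\mathcal P'$ of $l$-sets, some $K$ contains at least a fraction $1/(3N_n)$ of the members of each family.

*Proof:* Draw $I\in\mathcal P$ and $J\in\mathcal P'$ independently and uniformly. Then draw $K\supset I\cup J$ uniformly. There are at least $D=\binom{m-2l}n$ choices for $K$.

Let $\rho(K)$ be the fraction of members of $\mathcal P$ contained in $K$. Given $J$, each of its $DN_n$ supersets $K$ is drawn with probability at most $\rho(K)/D$. Hence $\rho(K)<1/(3N_n)$ with probability at most $1/3$. The same holds for $\mathcal P'$, so some outcome satisfies both requirements. ■

*Proof of Theorem 5:* For the lower bound, fix $J_0$, and let $a_K=1$ if $K\supset J_0$ and $a_K=0$ otherwise. A lossless rule returns $1$. By Lemma 1, the queried supersets of $J_0$ cover all $\binom{m-l}l$ of the $l$-sets disjoint from $J_0$. Each covers only $\binom{m-n-l}l$ of them, so $Q_n\ge N_n$.

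For the upper bound, define $u,v,U,V$ as in Section IV and proceed in rounds while $U<V$. At the start of a round, list the $l$-sets once by increasing $u$ and once by decreasing $v$. For every pair of initial segments, one from each list, whose lengths are powers of two, query a set supplied by Lemma 5. Since $\binom ml\le2^{m-1}$, a round has at most $m^2$ queries. Once $V\le U$, return $V$, which is admissible as before.

Suppose that round $T$ is started. Choose $\theta$ strictly between the values of $U$ and $V$ at that moment, and different from all table entries. At the start of each round up to $T$, the families

$$\mathcal P=\{I:u(I)<\theta\},\qquad\mathcal P'=\{J:v(J)>\theta\}$$

are nonempty initial segments of the two lists. Each contains an initial segment of at least half its size whose length is a power of two.

Consider the query made for this pair of segments. If its answer exceeds $\theta$, it removes at least a fraction $1/(6N_n)$ of $\mathcal P$. Otherwise it removes at least that fraction of $\mathcal P'$. Neither family ever grows. The product $|\mathcal P||\mathcal P'|$ starts below $4^m$ and is at least $1$ at the start of round $T$, so

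$$T\le1+12(\ln2)\,mN_n.$$

Hence the rule stops after at most $9m^3N_n$ queries. ■

**Remark 4:** We have $N_n\ge(1+l/(m-2l))^n$. If a constant fraction of the sensors can be attacked, a polynomial number of evaluations is therefore possible only when each local estimator uses $O(\log m)$ sensors.

## VIII. Conclusion and Future Work

For a scalar state and black-box local estimators, the optimal cost of [1] can be attained with $2\binom{m-l}l-1$ evaluations, and cannot be guaranteed with fewer than $\binom{m-l}l$. With evaluations at unit cost, the total running time can be brought within a factor $\mathrm{poly}(m)N^\delta$ of this limit.

We have not addressed the offline problem of finding the optimal local estimators. It also remains open whether $Q(m,l)=(1+o(1))(N+\Gamma)$ holds uniformly in $l$, and what the corresponding bounds are for a vector state.
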